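# Learning minimum zero-suppressed binary decision diagrams from queries within a budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study query learning of zero-suppressed binary decision diagrams (ZDDs) when every element has a cost and the teacher knows only the sets whose total cost is within a budget. Let $n$ be the size of a smallest ZDD that is correct on those sets. We find such a ZDD in polynomial time with at most $n+1$ equivalence queries and $O(n^3)$ membership queries, none of them over budget. If the budget bounds the cardinality by $k$, then $O(n^2(k+\log n))$ membership queries suffice. If the costs and the budget are hidden, $O(n^2)$ equivalence queries and $O(n^3)$ membership queries suffice. It follows that a ZDD with a halfspace of don't cares can be minimized exactly in polynomial time, and that ZDDs are efficiently learnable from cheapest counterexamples alone, even under unknown costs. With two budgets, every learner needs $2^{\Omega(n^{1/3})}$ queries or hypotheses of that size.

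**Keywords:** Zero-suppressed binary decision diagrams; Query learning; Incomplete teacher; Don't-care minimization

## 1. Introduction

*Zero-suppressed binary decision diagrams (ZDDs)* (Minato, 1993) are designed for large families of small sets. Building on the work of Nakamura (2005) on binary decision diagrams (BDDs), Mizumoto et al. (2017) showed how to learn them in the model of Angluin (1987). For a target with $n$ nodes over $m$ elements, their learner asks $n$ *equivalence queries (EQs)* and $O(n(n+\log m))$ *membership queries (MQs)*. It forms an MQ by joining parts of different examples, so it may ask about a set larger than any it has seen. Suppose that only small sets can be tested, or more generally only sets whose total cost is within a budget. Can we still find the smallest ZDD that explains everything that can be tested?

One could declare every set over budget negative and run the existing algorithm. The learner must then represent the budget itself. A cardinality bound $k$ may multiply the size of the ZDD by a factor of up to $k$, and general costs are much worse. Take $m=2h$, costs $c_i=c_{h+i}=2^{i-1}$ for $1\le i\le h$, and budget $2^h-1$, and let every affordable set be positive. The ZDD of the power set explains these data with $m$ nodes. The ZDD of the affordable sets has at least $2^h-1$ nodes, because the subsets of the first half have pairwise different nonempty families of affordable completions.

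Alternatively, one could treat the sets over budget as don't cares. Learning deterministic finite automata (DFAs) from such incomplete teachers has been studied by Grinchtein and Leucker (2006), Moeller et al. (2023) and Laumen et al. (2026). The last of these algorithms calls an SMT solver, and its proved query bounds are exponential. Even without learning, minimizing a BDD with arbitrary don't cares is NP-hard (Sauerhoff and Wegener, 1996). The closest positive results that we know concern *cover automata*, which need to be correct only on words up to a given length. They can be minimized (Câmpeanu et al., 2001) and learned (Ipate, 2012) efficiently. A length bound is analogous to a cardinality bound. Under general costs, however, the remaining budget takes exponentially many values, and the learner may not even know which of two sets is cheaper.

In this paper, we answer the question affirmatively for every budget. Our first algorithm knows neither the costs nor the budget, and finds a minimum ZDD with $O(n^2)$ EQs and $O(n^3)$ MQs. Our second algorithm knows them, never exceeds the budget, and needs only $n+1$ EQs. All query bounds are independent of $m$. We also prove an unconditional lower bound that rules out an extension to two budgets.

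The first algorithm has an application to learning without MQs. DFAs can be learned efficiently from counterexamples that are smallest in the length-lexicographic order (Ibarra and Jiang, 1991; Birkendorf et al., 2000). Braverman et al. (2026) bound the number of EQs for arbitrary orders by a minimax argument, which does not bound the running time. We obtain a polynomial-time learner for ZDDs under every order given by additive costs, and it need not know the order.

We borrow three ideas. Representing a state by a shortest word comes from cover automata. Keeping a set of candidates for each edge follows Vaandrager et al. (2022). The binary search on counterexamples is due to Rivest and Schapire (1993). What we add is a way to exchange the representative of a node for a cheaper one without losing any evidence collected so far. Progress can then be counted in pairs of an edge and a node, whatever the costs are. Laumen et al. (2026) also replace representatives, as a practical optimization.

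## 2. Preliminaries

The universe is $X=\{1,\dots,m\}$ with its natural order. An *$i$-prefix* is a subset of $\{1,\dots,i-1\}$, and an *$i$-suffix* is a subset of $\{i,\dots,m\}$. We write $PR$ for the union of disjoint sets $P$ and $R$. For $a,b\in\{\bot,\top,?\}$, we write $a\mathrel{\#}b$ if $\{a,b\}=\{\bot,\top\}$. Given costs $c_1,\dots,c_m$, possibly negative, we let $c(S)=\sum_{i\in S}c_i$. Costs given to an algorithm are rational numbers written in binary.

### 2.1. Zero-suppressed binary decision diagram

A ZDD $D$ is a rooted directed acyclic graph with terminals $\bot$ and $\top$. Each internal node $v$ has a label $\ell(v)\in X$ and two children $v^0,v^1$ with larger labels, where $\ell(\bot)=\ell(\top)=m+1$. The *size* of $D$ is its number of internal nodes.

Each node $v$ computes a function $D_v\colon 2^X\to\{\bot,\top\}$. The function $D_\bot$ is constantly $\bot$, and $D_\top(R)=\top$ holds only for $R=\emptyset$. For an internal node,

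$$D_v(R)=\begin{cases}D_{v^1}(R\setminus\{\ell(v)\})&\text{if }\ell(v)\in R,\\ D_{v^0}(R)&\text{otherwise.}\end{cases}$$

In particular, $D_v(R)=\bot$ unless $R$ is an $\ell(v)$-suffix. We write $D(S)$ for the value at the root. The following fact is standard.

**Lemma 1** *Given costs and two nodes $v,w$ of ZDDs, one can find in polynomial time a cheapest set on which their functions differ, if there is one.*

**Proof** Let $\delta(v,w)$ be the least cost of such a set. It is $\infty$ for equal terminals and $0$ for different terminals. Otherwise let $i=\min\{\ell(v),\ell(w)\}$. If one of the two nodes has a label larger than $i$, regard its 0-child as itself and its 1-child as $\bot$. Then $\delta(v,w)=\min\{\delta(v^0,w^0),\,c_i+\delta(v^1,w^1)\}$, which we evaluate by dynamic programming. ■

### 2.2. Query learning within a budget

The learning target is a function $f\colon 2^X\to\{\bot,\top,?\}$, whose *domain* is $K=\{S\mid f(S)\neq{?}\}$. A ZDD $D$ *fits* $f$ if $D(S)=f(S)$ for all $S\in K$. Throughout, $n$ is the least size of a fitting ZDD, and the learner does not know it.

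An MQ on $S$ returns $f(S)$. An EQ on $D$ returns Yes if $D$ fits $f$. Otherwise it returns an arbitrary $S\in K$ with $D(S)\neq f(S)$.

A *budget domain* has the form $K=\{S\mid c(S)\le B\}$. We call a domain *nested* if for all $i$, all $i$-prefixes $P,Q$ and all $i$-suffixes $R,T$,

$$QR\in K,\quad PR\notin K,\quad PT\in K\quad\Longrightarrow\quad QT\in K. \tag{1}$$

Every budget domain is nested, since the first two conditions give $c(Q)<c(P)$. This is the property of halfspaces behind the monotone branching programs of Meka and Zuckerman (2013).

## 3. Data Structures for Learning within a Budget

The learner maintains a set of nodes whose edges are not yet fixed. It also stores evidence that the nodes are all necessary and that certain connections are excluded.

### 3.1. Nodes, Edges and Candidates

Each node $u$ in the learner's set $V$ has a label $\ell(u)\in X$ and an $\ell(u)$-prefix $P_u$, called its *access set*. Let $V_i$ be the set of nodes labeled $i$. Besides $V$ there are the two terminals and a *dummy* node with label $0$ and access set $\emptyset$.

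Each $u\in V$ has two edges $(u,0)$ and $(u,1)$. The dummy has only a 0-edge, denoted by $e_0$. For an edge $e=(u,b)$ we use the following notation.

- $I_e=\{\ell(u)\}$ if $b=1$, and $I_e=\emptyset$ if $b=0$. We let $P_e=P_uI_e$.
- An *$e$-suffix* is an $(\ell(u)+1)$-suffix.
- A *destination* of $e$ is any $v\in V\cup\{\bot,\top\}$ with $\ell(v)>\ell(u)$.

Some pairs $(e,v)$ of an edge and a destination are marked as *refuted*, and marks are never removed. The other destinations of $e$ are its *candidates*.

The behavior expected of a destination $v$ is described by a function $g_v$. For a terminal, $g_v$ is the function that the terminal computes. For $v\in V$,

$$g_v(R)=\begin{cases}f(P_vR)&\text{if }R\text{ is an }\ell(v)\text{-suffix},\\ \bot&\text{otherwise.}\end{cases}$$

### 3.2. Hypotheses and Traces

A *hypothesis* $H$ is obtained by directing every edge to any one of its candidates. Its root is the head of $e_0$. The function $H_v$ is defined for every $v\in V$, but unreachable nodes are dropped when $H$ is submitted or output.

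Let $v$ be a candidate of $e$, and let $R$ be an $e$-suffix. The *trace* of $(e,v,R)$ in $H$ is the sequence $(e_t,v_t,R_t)$, $1\le t\le\tau$, that starts with $(e,v,R)$ and continues as long as $v_t\in V$ and $R_t$ is an $\ell(v_t)$-suffix. In that case:

- $e_{t+1}$ is the edge of $v_t$ with $I_{e_{t+1}}=R_t\cap\{\ell(v_t)\}$;
- $v_{t+1}$ is the head of $e_{t+1}$ in $H$;
- $R_{t+1}=R_t\setminus\{\ell(v_t)\}$.

We have $\tau\le|V|+1$ and

$$g_{v_t}(R_t)=f(P_{e_{t+1}}R_{t+1})\ \text{ for }t<\tau,\qquad g_{v_\tau}(R_\tau)=H_v(R). \tag{2}$$

### 3.3. Invariant Properties

The learner stores sets $A_u$, $W_{uv}=W_{vu}$ and $R_{ev}$, together with the values of $f$ appearing below, so that the following conditions hold.

**C1.** For each $u\in V_i$, the set $A_u$ is an $i$-suffix containing $i$, and $f(P_uA_u)=\top$.

**C2.** For distinct $u,v\in V_i$, the set $W_{uv}$ is an $i$-suffix, and $f(P_uW_{uv})\mathrel{\#}f(P_vW_{uv})$.

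**C3.** For each refuted pair $(e,v)$, the set $R_{ev}$ is an $e$-suffix, and $f(P_eR_{ev})\mathrel{\#}g_v(R_{ev})$.

**C4.** Every edge has a candidate.

Conditions C1 and C2 are the two kinds of evidence used by Mizumoto et al. (2017), now required to lie inside $K$.

**Lemma 2** *If C1 and C2 hold, then every ZDD that fits $f$ has at least $|V_i|$ nodes labeled $i$, for each $i$. In particular, $|V|\le n$.*

**Proof** Let $D$ fit $f$, and let $u\in V_i$. Evaluate $D$ on $P_uA_u$, and let $\psi(u)$ be the first node met whose label is at least $i$. The route to $\psi(u)$ depends only on $P_u$. Since $D(P_uA_u)=\top$ and $i\in A_u$, this route removes all elements of $P_u$, and $\psi(u)$ is labeled $i$. Hence $D(P_uR)=D_{\psi(u)}(R)$ for every $i$-suffix $R$. By C2, $\psi$ is injective on $V_i$. ■

Consequently, at most $N=(2n+1)(n+2)$ pairs are ever refuted.

The *primary tests* of $u\in V_i$ are $A_u$ and the sets $W_{uv}$. There are at most $|V_i|$ of them. The *secondary tests* of $u$ are

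- the sets $I_eR_{ev}$, where $e$ is an edge of $u$ and $(e,v)$ is refuted, and
- the sets $R_{eu}$ that are $i$-suffixes, where $(e,u)$ is refuted.

There are at most $2(n+1)+(2n-1)=4n+1$ of them. Every test $T$ of $u$ is an $i$-suffix with $P_uT\in K$, and $f(P_uT)$ is stored. An $i$-prefix $Q$ *passes* $T$ if $f(QT)=f(P_uT)$, and *fails* it otherwise.

**Lemma 3** *If an $\ell(u)$-prefix $Q$ passes all tests of $u$, then replacing $P_u$ by $Q$ preserves C1–C4.*

**Proof** The conditions refer to $P_u$ only through the values $f(P_uT)$ for tests $T$ of $u$. ■

## 4. Algorithms

We give one learner for hidden nested domains and one for known budget domains. Both use the data of Section 3 as global variables.

### 4.1. Initial Hypothesis and Refutation

Initially $V=\emptyset$ and nothing is refuted, so C1–C4 hold. Pairs are refuted by Algorithm 1. When an edge loses its last candidate, the stored evidence justifies a new node without any further query.

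**Algorithm 1: Refute$(e,v,R)$**

*Input:* a candidate $v$ of $e$ and an $e$-suffix $R$ with $f(P_eR)\mathrel{\#}g_v(R)$.

1. Mark $(e,v)$ as refuted and let $R_{ev}:=R$. If $e$ still has a candidate, return.
2. Consider the sets $R_{ev'}$ with $f(P_eR_{ev'})=\top$. Let $j$ be the least element occurring in any of them, and let $A$ be one that contains $j$.
3. Add a node $w$ with $\ell(w)=j$, $P_w=P_e$, $A_w=A$, and $W_{wv'}=R_{ev'}$ for all other $v'\in V_j$.

### 4.2. Learning with a Hidden Domain

**Algorithm 2: Learning with a hidden nested domain**

1. Form a hypothesis $H$ and ask an EQ on it. If the answer is Yes, output $H$ and stop.
2. Call Update-Hypothesis$(S)$ for the counterexample $S$, and go to Step 1.

Update-Hypothesis walks backward along the trace of $S$. At each edge it tries to reproduce the error with the access set in place of the actual prefix of $S$. An answer "?" shows that the actual prefix can afford more than the access set, so it may be a better representative.

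**Algorithm 3: Update-Hypothesis$(S)$**

Let $(e_t,v_t,R_t)_{t\le\tau}$ be the trace of $(e_0,\text{root of }H,S)$, and put $Q_t=S\setminus R_t$ and $R:=R_\tau$. For $t=\tau,\tau-1,\dots,1$, ask for $a:=f(P_{e_t}R)$, let $u$ be the source of $e_t$, and execute the first case that applies.

1. If $a=f(Q_tR)$, call Refute$(e_t,v_t,R)$ and return.
2. If $a\neq{?}$, let $R:=I_{e_t}R$.
3. If $Q_{t-1}$ fails a primary test $T$ of $u$, let $R:=T$.
4. If $Q_{t-1}$ fails a secondary test $T$ of $u$, add a node $w$ with $\ell(w)=\ell(u)$, $P_w=Q_{t-1}$, $A_w=A_u$, $W_{wu}=T$, and $W_{wv}=W_{uv}$ for the remaining $v\in V_{\ell(u)}$. Return.
5. Otherwise let $P_u:=Q_{t-1}$, call Refute$(e_t,v_t,R)$, and return.

### 4.3. Learning with Known Costs

When $c$ and $B$ are known, the learner can detect two kinds of defects by itself.

- An *inversion* is a pair $(e,v)$ such that $v\in V$ is a candidate of $e$ and $c(P_e)<c(P_v)$.
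- An *ambiguity* of $H$ is a tuple $(e,v,v',R)$ such that $v$ and $v'$ are candidates of $e$, $H_v(R)\neq H_{v'}(R)$, and $c(P_e)+c(R)\le B$.

In an ambiguity, $R$ is an $e$-suffix because $v$ or $v'$ accepts it. Ambiguities are found by Lemma 1.

**Algorithm 4: Learning with known costs**

Repeatedly form a hypothesis $H$ and execute the first case that applies.

1. If there is an inversion, take one, $(e,v)$, with least $\ell(v)$ and, subject to that, least $c(P_e)$. Call Challenge$(e,v)$.
2. If there is an ambiguity $(e,v,v',R)$, ask for $f(P_eR)$. Name the two candidates so that $H_v(R)\neq f(P_eR)$, and call Search$(e,v,R)$.
3. If a counterexample $S$ is saved and $H(S)\neq f(S)$, call Search$(e_0,\text{root of }H,S)$.
4. Otherwise ask an EQ on $H$. If the answer is Yes, output $H$ and stop. If not, save the counterexample in place of the previous one.

Search$(e,v,R)$ takes the trace of $(e,v,R)$ and considers the values $a_0=f(P_eR)$ and $a_t=g_{v_t}(R_t)$ for $1\le t\le\tau$. It finds by binary search an index $t$ with $a_{t-1}\neq a_t$, and calls Refute$(e_t,v_t,R_t)$.

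Challenge first tries to refute a pair with at most two MQs. It runs all tests of $v$ only when this is sure to produce a cheaper access set or a new node.

**Algorithm 5: Challenge$(e,v)$**

Let $j=\ell(v)$ and execute the first case that applies.

1. If some stored $R_{ev'}$ has $f(P_eR_{ev'})=\top$ and is not a $j$-suffix, call Refute$(e,v,R_{ev'})$.
2. If $f(P_eA_v)=\bot$, call Refute$(e,v,A_v)$.
3. If $e$ has another candidate $v'\in V_j$, ask for $f(P_eW_{vv'})$. Call Refute$(e,v'',W_{vv'})$ for the node $v''\in\{v,v'\}$ whose stored value differs from the answer.
4. If $P_e$ fails a test $T$ of $v$, add a node $w$ with $\ell(w)=j$, $P_w=P_e$, $A_w=A_v$, $W_{wv}=T$, and $W_{wv'}=R_{ev'}$ for the remaining $v'\in V_j$.
5. Otherwise let $P_v:=P_e$.

## 5. Example Run

Let $X=\{1,2,3\}$, let $K$ consist of the sets with at most two elements, and let a set in $K$ be positive when it contains $2$. We run Algorithm 2, always choosing the candidate with the least label and preferring $\bot$ to $\top$.

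Suppose that the teacher returns $\{1,2\}$ five times. The first two answers refute both terminals for $e_0$, which creates a node $u$ with label $1$ and $P_u=\emptyset$. The next two do the same for $(u,1)$, which creates $v$ with label $2$, $P_v=\{1\}$ and $A_v=\{2\}$. The fifth refutes $\bot$ for $(v,1)$. Both edges of $u$ now point to $v$, and the hypothesis accepts $\{2\}$ and $\{1,2\}$.

The only counterexample is now $\{2,3\}$. Its trace ends with $((v,1),\top,\{3\})$, so the learner asks about $\{1,2,3\}$ and receives "?". The actual prefix at $v$ is $\emptyset$, and it passes the only test $\{2\}$ of $v$. Thus $P_v$ becomes $\emptyset$, and the suffix $\{3\}$ refutes $\top$ for $(v,1)$. This creates $w$ with label $3$ and $P_w=\{2\}$.

Two further counterexamples, $\{2,3\}$ and $\{2\}$, direct both edges of $w$ to $\top$, and the teacher answers Yes. The output has three nodes and accepts all sets containing $2$. A ZDD that accepts only the affordable ones needs four nodes.

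## 6. Correctness and Efficiency

We show that the procedures preserve the invariant properties, and then count refutations, new nodes and replacements of access sets.

**Lemma 4** *If C1–C4 and the input condition of Refute hold, then Refute is well defined and preserves C1–C4.*

**Proof** Step 1 preserves C1–C3. Suppose that it leaves $e$ without a candidate. By C3, $f(P_eR_{e\bot})=\top$. If $R_{e\top}\neq\emptyset$, then also $f(P_eR_{e\top})=\top$. If $R_{e\top}=\emptyset$, then $f(P_e)=\bot$, and so $R_{e\bot}\neq\emptyset$. In both cases $j$ exists.

Since $A$ is an $e$-suffix containing $j$, the set $P_e$ is a $j$-prefix. By the minimality of $j$, the set $A$ is a $j$-suffix. This gives C1 for $w$.

Let $v'$ be an old node labeled $j$. If $R_{ev'}$ had an element smaller than $j$, then $g_{v'}(R_{ev'})=\bot$ and hence $f(P_eR_{ev'})=\top$, contradicting the choice of $j$. So $R_{ev'}$ is a $j$-suffix, and C3 for $(e,v')$ is exactly C2 for $w$ and $v'$.

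Finally, $w$ is a candidate of $e$, and the terminals are candidates of the edges of $w$. This gives C4. ■

### 6.1. Hidden Domains

**Lemma 5** *If $K$ is nested, then Update-Hypothesis preserves C1–C4, refutes a new pair or adds a node, and asks at most $6n+2$ MQs.*

**Proof** We claim that at the start of iteration $t$, the set $R$ is an $e_t$-suffix and

$$f(Q_tR)\mathrel{\#}g_{v_t}(R), \tag{3}$$

with both values known. For $t=\tau$ the two values are $f(S)$ and, by (2), $H(S)$.

In Case 1, (3) gives the input condition of Refute. This case always applies when $t=1$, because $Q_1=\emptyset=P_{e_0}$. So the procedure returns through Case 1, 4 or 5. In Cases 2–5 we have $t\ge2$ and $u=v_{t-1}$. Moreover, $Q_{t-1}$ is an $\ell(u)$-prefix and $Q_t=Q_{t-1}I_{e_t}$. Put $R'=I_{e_t}R$, which is an $\ell(u)$-suffix. Then

$$f(Q_{t-1}R')=f(Q_tR)\neq{?}\qquad\text{and}\qquad g_u(R')=f(P_uR')=a.$$

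In Case 2 these two values are opposite, so (3) holds for $t-1$ and $R'$.

In Cases 3–5 we have $Q_{t-1}R'\in K$ and $P_uR'\notin K$. By (1), $Q_{t-1}T\in K$ for every test $T$ of $u$. A failed test therefore satisfies $f(Q_{t-1}T)\mathrel{\#}f(P_uT)$.

- In Case 3 this relation is (3) for $t-1$ and $T$.
- In Case 4 it is C2 for $w$ and $u$. The other instances of C1 and C2 for $w$ hold because $Q_{t-1}$ passes all primary tests of $u$. Adding a node does not harm C3 or C4.
- In Case 5, Lemma 3 applies. After the replacement $P_{e_t}=Q_t$, so (3) is the input condition of Refute.

The values $a$ take at most $n+1$ MQs. The nodes of a trace have distinct labels, so all primary tests together take at most $\sum_i|V_i|\le n$ MQs. Secondary tests are run only in the last iteration and take at most $4n+1$ MQs. ■

**Theorem 6** *For every target with a nested domain, Algorithm 2 outputs a fitting ZDD of size $n$ without knowing the domain. It asks at most $2n^2+6n+3$ EQs and $O(n^3)$ MQs, and runs in time polynomial in $n$ and $\log m$. For every $i$, the output has the fewest nodes labeled $i$ among all fitting ZDDs.*

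**Proof** By Lemmas 2 and 5 there are at most $N+n=2n^2+6n+2$ counterexamples, which gives the query bounds. The output fits $f$ and has at most $|V_i|$ nodes labeled $i$, so Lemma 2 gives its minimality.

Let $Y$ be the set of labels of a fitting ZDD of size $n$. By Lemma 2, all labels in $V$ belong to $Y$. Every counterexample is accepted by that ZDD or by the hypothesis, so it is a subset of $Y$. Hence every set handled by the learner is a subset of $Y$ and has at most $n$ elements. The time bound follows. ■

### 6.2. Known Costs

**Lemma 7** *Algorithm 4 preserves C1–C4 and asks MQs only on sets in $K$.*

**Proof** Search$(e,v,R)$ is called only when there is no inversion and $f(P_eR)\mathrel{\#}H_v(R)$. By (2), we have $a_0\mathrel{\#}a_\tau$ and $a_{t-1}=f(P_{e_t}R_t)$ for $1\le t\le\tau$. Suppose that $t<\tau$ and $a_{t-1}\neq{?}$. Then

$$c(P_{v_t}R_t)\le c(P_{e_t}R_t)\le B,$$

so $a_t\neq{?}$. By induction no $a_t$ is "?". The binary search therefore stays in $K$, and the index it finds satisfies the input condition of Refute.

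In Challenge$(e,v)$ we have $c(P_e)<c(P_v)$, so $P_eT\in K$ for every test $T$ of $v$. These are the only sets queried. The calls of Refute in Cases 1, 2 and 3 are valid by the definition of $g_v$, by C1 and by C2, respectively.

In Case 4, C1 holds for $w$ because Case 2 did not apply. Each old $v'\in V_j\setminus\{v\}$ is refuted for $e$ because Case 3 did not apply. The set $R_{ev'}$ is a $j$-suffix, since otherwise $f(P_eR_{ev'})=\top$ by C3 and Case 1 would have applied. So C3 gives C2 for $w$ and $v'$, while the failed test gives C2 for $w$ and $v$. Case 5 is covered by Lemma 3. ■

**Lemma 8** *Algorithm 4 adds a node between any two consecutive EQs.*

**Proof** Suppose that an EQ on $H$ returns $S$, and that no node is added before the next EQ, on $H'$. At the first of these EQs there is no inversion and no ambiguity. Search does not change access sets, and removing candidates creates no inversion. So Challenge is not called in between, and the access sets stay fixed. Every edge of $H'$ points to a node that was one of its candidates at the first EQ.

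We claim that if an edge $e$ has head $v$ in $H$ and head $v'$ in $H'$, then $H_v(R)=H'_{v'}(R)$ for every $e$-suffix $R$ with $P_eR\in K$. We use downward induction on the label of the source of $e$. As there was no ambiguity, $H_v(R)=H_{v'}(R)$. It remains to show that $H_{v'}(R)=H'_{v'}(R)$.

This is immediate if $v'$ is a terminal or $R$ is not an $\ell(v')$-suffix. Otherwise $P_{v'}R\in K$, because $(e,v')$ is not an inversion. The equality then follows from the induction hypothesis for the edge of $v'$ selected by $R$ and the suffix $R\setminus\{\ell(v')\}$.

The claim for $e_0$ gives $H'(S)=H(S)\neq f(S)$. Thus Case 3 applies to $H'$ and no EQ is asked on it, a contradiction. ■

**Lemma 9** *While $V$ is unchanged, Algorithm 4 replaces each access set at most once.*

**Proof** Suppose that $P_v$ is replaced by $P_e$, and let $j=\ell(v)$. At that time no inversion has a destination with label less than $j$. Removing a candidate cannot create such an inversion, and neither can a replacement at a label $j$ or larger. Hence all access sets with labels less than $j$ remain fixed until $V$ changes.

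By the choice of the inversion, $c(P_e)$ is least among all edges that have $v$ as a candidate. The sources of these edges have labels less than $j$. So $v$ is not the destination of any further inversion until $V$ changes. ■

**Theorem 10** *For every target with a known budget domain, Algorithm 4 outputs a fitting ZDD of size $n$ in polynomial time. It asks at most $n+1$ EQs and $O(n^3)$ MQs, all on sets within the budget. If the costs are nonnegative integers and $B\ge0$, it asks $O(n^2(B+\log n))$ MQs. In particular, $O(n^2(k+\log n))$ MQs suffice for the domain of sets with at most $k$ elements.*

**Proof** Lemmas 2 and 8 bound the number of EQs. Let $\rho$ be the number of replacements. Lemma 9 gives $\rho\le n^2$. For nonnegative integer costs, C1 gives $0\le c(P_v)\le B$, and each replacement lowers $c(P_v)$, so also $\rho\le nB$.

Every iteration without an EQ is of one of two kinds.

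- It calls Refute. There are at most $N$ such iterations, each with at most $2+\lceil\log_2(n+1)\rceil$ MQs.
- It reaches Case 4 or 5 of Challenge. There are at most $n+\rho$ such iterations, each with at most $5n+2$ MQs.

So the algorithm halts after $O(n^2\log n+n\rho)$ MQs. Each iteration takes polynomial time by Lemma 1, and the output is minimum by Lemma 2. ■

The number of EQs is optimal up to one among deterministic learners whose total number of queries is bounded independently of $m$. Consider families of $n$ singletons in a large universe, with $k\ge1$. An adversary answers $\bot$ to every MQ on an undecided singleton. It answers each EQ with an undecided singleton, whose value it sets against the hypothesis. After fewer than $n$ EQs the target is still undetermined.

## 7. Consequences and Limits

### 7.1. Minimization with Don't Cares

**Corollary 11** *Given a ZDD $D$, costs $c$ and a budget $B$, one can compute in polynomial time a smallest ZDD that agrees with $D$ on all sets $S$ with $c(S)\le B$.*

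**Proof** Run Algorithm 4 and answer MQs by evaluating $D$. For an EQ on $H$, use Lemma 1 to find a cheapest set on which $H$ and $D$ differ. Return it if it exists and is within the budget, and answer Yes otherwise. ■

### 7.2. Learning from Cheapest Counterexamples

We return to ordinary exact learning of a ZDD $D_*$, now without MQs. The teacher has real costs under which distinct sets have distinct total costs, and always returns the cheapest counterexample. By perturbation, this includes arbitrary costs with ties broken lexicographically in any order of the elements.

**Theorem 12** *A ZDD $D_*$ of size $n$ can be learned exactly in polynomial time from $O(n^3)$ cheapest counterexamples, with hypotheses of size at most $2n$ and without knowledge of the costs. If the costs are known, $O(n^2)$ counterexamples suffice.*

**Proof** We simulate Algorithm 2 and forward its EQs to the teacher. Let $S^\circ$ be the most expensive counterexample to a forwarded EQ so far, and let $H^\circ$ be a hypothesis that received it. They are initialized by the first query, which is an EQ. Let $f$ be the restriction of $D_*$ to $K=\{S\mid c(S)\le c(S^\circ)\}$. The hypothesis $H^\circ$ is wrong on $S^\circ$ and correct on the rest of $K$, so $f(S^\circ)$ is known.

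To answer an MQ on $S\neq S^\circ$, we ask an EQ on the ZDD that differs from $H^\circ$ exactly on $S$.

- If $S\in K$, the cheapest error of this ZDD is $S$. The teacher returns $S$, and we answer $H^\circ(S)$.
- If $S\notin K$, the cheapest error is still $S^\circ$. The teacher returns $S^\circ$, and we answer "?".

When a forwarded EQ returns a counterexample, we test in the same way whether it lies in $K$. If it does not, we update $S^\circ$ and $H^\circ$ before calling Update-Hypothesis.

Thus $K$ is a fixed budget domain during each call, and it can only grow between calls. Growth changes only values "?" of $f$, so it preserves C1–C4. Since $D_*$ always fits $f$, the bounds in the proof of Theorem 6 remain valid. If the costs are known, MQs are answered from $H^\circ$ without any query.

Finally, all labels of $H^\circ$ and all elements of $S$ are labels of $D_*$. To flip $H^\circ$ on $S$, we add one path with a node for each label of $H^\circ$ or element of $S$. The path follows $S$ to the flipped value, and each edge that leaves it goes to the appropriate node of $H^\circ$ or to $\bot$. This adds at most $n$ nodes. ■

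### 7.3. Two Budgets

Two budgets can force several parts of a set to be copies of each other. We combine this with the standard randomized protocol and cut-and-paste lower bound for equality (Kushilevitz and Nisan, 1997), in an adversary argument in the style of Angluin (1990).

**Theorem 13** *For every $k\ge1$ there is a domain $K$, the intersection of two budget domains with positive integer costs, with the following property. Consider a randomized learner of unlimited computing power that knows $K$ and whose hypotheses and output have size at most $2^k$. Suppose that it succeeds with probability at least $1/2$ on every target with domain $K$ and $n\le16k^3$. Then it asks at least $2^{k-1}-1$ queries in the worst case.*

**Proof** Let $h=2k^2$, $M=2kh=4k^3$ and $m=2M$. Encode $z\in\{0,1\}^M$ by the set $\{2j-1+z_j\mid1\le j\le M\}$. We view $z$ as $2k$ blocks $x_1y_1\dots x_ky_k$ of $h$ bits each. Define

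$$a(S)=\sum_{j=1}^{M-2h}2^j\bigl([2j\in S]-[2(j+2h)\in S]\bigr),\qquad c^\pm(S)=2^M|S|\pm a(S),$$

where brackets denote indicators. Both $c^+$ and $c^-$ are given by positive integer costs. Let $K$ consist of the sets for which both are at most $2^MM$.

The encoding of $z$ lies in $K$ exactly when $\sum_j2^j(z_j-z_{j+2h})=0$. A nonzero term of least index cannot be canceled by the others, so this means that $z=(xy)^k$ for some $x,y\in\{0,1\}^h$. Write $E(x,y)$ for the encoding of $(xy)^k$. Let $G$ be the function with domain $K$ that is $\top$ precisely on the sets $E(x,x)$.

We first show that a ZDD fitting $G$ has size $s>2^k$. The accepting path of $E(x,x)$ visits every block. Record its first node in each block other than the first. If two strings $x\neq x'$ had the same record, then alternating between their paths would give an accepting path for $E(x,x')$, on which $G$ is $\bot$. Hence $s^{2k-1}\ge2^h$, and so $s>2^k$. For each ZDD $H$ of size at most $2^k$ we can therefore fix a set $S_H\in K$ with $H(S_H)\neq G(S_H)$.

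Next choose $r_1,\dots,r_k\in\{0,1\}^h$ independently and uniformly. Let $D_r$ accept exactly the encodings of the strings $x_1y_1\dots x_ky_k$ such that

$$\langle r_t,x_t\rangle\equiv\langle r_t,y_t\rangle\pmod 2\qquad\text{for all }t.$$

A ZDD for this family remembers one parity, and needs two nodes for each bit position and each value of the parity. Its size is at most $4M=16k^3$. On $K$, it can differ from $G$ only at sets $E(x,y)$ with $x\neq y$, and at each of these it does so with probability $2^{-k}$.

Let the target be $D_r$ restricted to $K$, and let the teacher return $S_H$ whenever this is a counterexample to $H$. Suppose that the learner asks at most $q$ queries, and fix its random bits. Consider the run in which MQs are answered by $G$ and EQs by $S_H$, cut off if it attempts more than $q$ queries. Collect the sets of $K$ that are queried or returned, together with $S_H$ for the output $H$, if there is one. These are at most $q+1$ sets, and they do not depend on $r$.

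If $D_r$ agrees with $G$ on all of them, then the real run is this run, and the learner fails. So the success probability, averaged over $r$ and the random bits, is at most $(q+1)2^{-k}$. It is at least $1/2$ by assumption, which gives the bound. ■

## 8. Concluding Remarks

We have shown that a minimum ZDD can be learned efficiently from the sets within one budget, even when the budget is hidden and has no small ZDD of its own. One budget orders the prefixes linearly by what they can afford, so a single access set per node can carry all the evidence. Two budgets destroy this order, and Theorem 13 shows that no other method can compensate in general. Zero suppression is what makes the query bounds independent of $m$: a positive example names every element that a new node may need.

We do not claim that the bounds on MQs are optimal. Without a budget, the algorithm of Mizumoto et al. (2017) is quadratic in $n$, and Theorem 10 is within a factor $O(k+\log n)$ of it under a cardinality bound. For general known costs, the cubic term comes entirely from retesting replaced access sets. It remains open whether this term can be avoided, and whether $O(n)$ EQs suffice when the costs are hidden.
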